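# Many Classes, Little Noise: Class-wise Sensitivity of Softmax Learning and Pure-DP Blind Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

In blind averaging, users train and noise models locally, and a single secure summation releases their mean. The Distributed DP-Helmet paper shows that for a softmax layer, the Gaussian noise per parameter does not grow with the number of classes $K$. Under pure differential privacy, the same analysis requires noise proportional to $\sqrt K$.

We ask how far one record can move the weight vectors of all classes together, measured by the sum of their displacements. For $N$ records of norm at most $c$, regularization $\Lambda$, and $\kappa=c^2/\Lambda$, the answer for large $N$ is

$$\Theta\left(\frac{c}{\Lambda N}\sqrt{K_{\rm eff}}\right),\qquad K_{\rm eff}=1+\min\Big\{K,\ \frac{\kappa}{\ln(2+K/\kappa)}\Big\}.$$

This quantity is bounded in $K$. It peaks near $K=\kappa$ and then decreases.

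As a consequence, blind averaging of softmax layers achieves pure privacy with noise per parameter that is bounded in $K$. We show that this noise is optimal, up to a logarithm in one range of $K$. With sufficiently many users, the lower bound holds even for a trusted curator. Hence the blind average is strictly harder to privatize than the centrally trained model, although the two have the same worst-case sensitivity.

## 1 Introduction

A one-versus-rest SVM pays for each class by composition. Distributed DP-Helmet (Anonymous; later version by Kirschte et al.) avoids this cost by averaging softmax layers, whose Frobenius sensitivity is independent of $K$. That suffices for Gaussian noise and $(\varepsilon,\delta)$-differential privacy (DP).

For $\delta=0$ it does not suffice. With $d$ features, noise calibrated to a Frobenius ball has a standard deviation proportional to $\sqrt{dK}$ in every coordinate. The alternative is to noise each class separately. The privacy loss is then governed by the sum of the displacements of all class vectors, which we call the *class-wise sensitivity*.

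The gradient of one record has class-wise norm at most $2c$. However, the softmax couples all classes, so the other records can pass a change on to classes that the differing record barely touches. We determine how large this effect can be.

**Contribution.** We prove four results.

**(1) The class-wise sensitivity has order $\sqrt{K_{\rm eff}}\,c/(\Lambda N)$.** The upper and lower bounds match up to absolute constants for all $K$ and $\kappa$ (Thm. 3). A bound free of $K$ also holds for SGD, without any assumption of convergence (Thm. 4).

**(2) A different learner does not remove the amplification.** Every learner that competes with all models of norm $R$ suffers a factor $\sqrt m$, for $m$ up to the order of $\min\{K,(cR/\ln K)^2\}$ (Thm. 5).

**(3) Blind averaging achieves pure DP at a cost bounded in $K$.** It still uses one summation. Both the noise per parameter and the resulting increase in cross-entropy are bounded independently of $K$ (Thm. 6).

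**(4) Equal sensitivity does not mean equal privacy cost.** We prove a matching lower bound for all data-independent additive noise and, with many users, for all mechanisms (Thm. 7). The centrally trained model can be released with a factor $\sqrt{K_{\rm eff}}$ less error (Cor. 9).

## 2 Related Work

Tbl. 1 compares the resulting noise levels.

**Table 1:** Error per parameter for $n$ users with $N$ records each, in units of $c/(\Lambda nN\varepsilon)$, with a constant fraction of honest users. $*$: up to a factor $O(\ln(2+\kappa))$ if $\kappa/\ln^2(2+\kappa)<K<\kappa^{1.1}$.

| Release | Pure DP | Error |
|---|---|---|
| Blind average, Gaussian noise (DP-Helmet) | no | $O(\sqrt{\ln(1/\delta)})$ |
| Blind average, noise calibrated to the Frobenius norm | yes | $O(\sqrt{dK})$ |
| Blind average of SGD iterates (Thms. 4, 6) | yes | $O(\sqrt{d(1+\kappa)})$ |
| Blind average of minimizers (Thms. 3, 6) | yes | $O(\sqrt{dK_{\rm eff}})$ |
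| Lower bound for the previous row (Thm. 7) | yes | $\Omega(\sqrt{dK_{\rm eff}})^*$ |
| Baseline: centrally trained model (Prop. 8) | yes | $O(\sqrt d)$ |

**Output perturbation.** Chaudhuri et al. (2011) calibrate pure-DP noise to the Euclidean sensitivity of regularized minimizers. Wu et al. (2017) do so for SGD, using the stability analysis of Hardt et al. (2016). Pathak et al. (2010) and Jayaraman et al. (2018) average local models. Euclidean bounds for softmax also appear in Hamm et al. (2016), van der Maaten & Hannun (2020), and Margaryan & Gupta (2026). We know of no earlier class-wise bound that improves on multiplying a Euclidean bound by $\sqrt K$.

**Noise for other norms.** Norm-based noise and the packing method are due to Hardt & Talwar (2010). Awan & Slavković (2021) extend objective perturbation to general norms, and Prop. 8 is a routine adaptation of that method. Splitting Laplace noise into gamma shares is standard (Goryczka & Xiong, 2015), as is the Gaussian mixture that we use (Kyung et al., 2010).

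**Many classes.** The smoothness of log-sum-exp in the maximum norm is classical (Nesterov, 2005). Lei et al. (2019) use the corresponding Lipschitz property for generalization bounds with a mild dependence on $K$. Their bounds concern the loss and do not control the movement of the parameters.

## 3 Preliminaries

A record is a pair $(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le c$, and $y\in\{1,\dots,K\}$, where $K\ge2$. Neighboring datasets differ by the replacement of one record. A mechanism is $\varepsilon$-DP if the probability of every event changes by at most a factor $e^\varepsilon$ between neighbors.

A model $W\in\mathbb R^{d\times K}$ has columns $w_k$ and predicts $p_k(x)\propto\exp\langle w_k,x\rangle$. Its loss is $\ell(W;x,y)=-\ln p_y(x)$, with gradient $x(p(x)-e_y)^\top$. For a dataset $D$ of size $N$, let $L_D$ be the average loss and put

$$W^*(D)=\arg\min_W\ L_D(W)+\tfrac\Lambda2\|W\|_F^2,\qquad s=\frac{c}{\Lambda N},\qquad \kappa=\frac{c^2}{\Lambda}.$$

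**Definition 1** (Class-wise sensitivity). Let $\|V\|_{2,1}=\sum_k\|V_k\|$ be the sum of the column norms. The *class-wise sensitivity* $S(T)$ of a learner $T$ is the supremum of $\|T(D)-T(D')\|_{2,1}$ over neighbors $D,D'$. For a randomized learner, both runs share a seed and the supremum includes the seed.

Every loss gradient has columns that sum to zero, class-wise norm at most $2c$, and Frobenius norm at most $\sqrt2c$. We also use the following standard consequence of Pinsker's inequality.

**Lemma 2.** Let $G=\nabla\ell(W;x,y)-\nabla\ell(W';x,y)$ and $\mathcal E=\langle W-W',G\rangle$. Then $\|G\|_{2,1}^2\le c^2\mathcal E$ and $\|G\|_F^2\le c^2\mathcal E/2$.

*Proof.* We have $G=x(p-p')^\top$ and $\mathcal E=\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)\ge\|p-p'\|_1^2$. Since $p-p'$ sums to zero, $\|p-p'\|_2^2\le\frac12\|p-p'\|_1^2$. ∎

## 4 Class-wise Sensitivity of Softmax Learning

**Theorem 3** (Main Theorem). For all $d,K,N,\kappa$,

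$$S(W^*)\le s\cdot\min\{2\sqrt{2K},\ 4+\sqrt{2\kappa}\}.$$

If $K\ge8\kappa$, then also

$$S(W^*)\le s\Big(11+23\sqrt{\kappa/\ln(K/\kappa)}\Big).$$

Thus $S(W^*)=O(s\sqrt{K_{\rm eff}})$. Conversely, $S(W^*)=\Omega(s\sqrt{K_{\rm eff}})$ for $d\ge4$ and $N\ge N_0(K,\kappa)$. Both implied constants are absolute.

The upper bounds are proved in Appx. A and the lower bound in Appx. B.

The lower bound comes from a lever. Take orthonormal feature directions $u,v$, one *hub* class, and two groups of $m/2$ *leaf* classes. The data tie the hub's score to the first group along $u+\theta v$ and to the second along $-u+\theta v$. If a record pushes the hub one unit along $v$, the leaves restore the ties by moving about $\theta$ along $\pm u$. The regularizer charges $m\theta^2$ for this, while the total displacement is $m\theta$. For $\theta\approx m^{-1/2}$, the displacement is $\sqrt m$ at constant cost.

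The lever only works if the leaves carry a constant share of the probability, which needs logits of size $\ln(K/m)$. Every minimizer satisfies $c\|W\|_{2,1}\le2\kappa$. Hence $m\ln(K/m)\lesssim\kappa$, which explains the formula for $K_{\rm eff}$.

Next consider SGD from a fixed initial model, run for $E$ epochs that each visit every record once:

$$W_j=\Pi\Big(W_{j-1}-\eta_j\big(\Lambda W_{j-1}+\nabla\ell(W_{j-1};x_{i_j},y_{i_j})\big)\Big),\qquad \eta_j=\min\Big\{\frac1\beta,\frac1{\Lambda j}\Big\}.$$

Here $\Pi$ is the identity or projects each column onto a ball. We allow any $\beta\ge\Lambda+c^2/2$, which includes the value used in DP-Helmet.

**Theorem 4** (SGD). For every order of the records,

$$S(\mathrm{SGD})\le s\left(4+2\sqrt{2\kappa}\Big(2+\frac{\sqrt{1+\ln N}}{E}\Big)\right).$$

In particular, $S(\mathrm{SGD})\le(4+9\sqrt\kappa)s$ once $E^2\ge1+\ln N$.

See Appx. C for the proof.

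Call a deterministic learner $T$ *$(R,\alpha)$-accurate* if $L_D(T(D))\le\min_{\|W\|_F\le R}L_D(W)+\alpha$ for all $D$. The minimizer $W^*$ with $\Lambda=2\alpha/R^2$ is an example, and its Frobenius sensitivity is $O(cR^2/(\alpha N))$.

**Theorem 5** (Arbitrary learners). There is an absolute constant $C$ with the following property. Let $d\ge4$ and $\alpha\le1/C$, and let $2\le m<K$ be even with $cR\ge C\sqrt m\ln K$. For all large $N$, every $(R,\alpha)$-accurate learner satisfies

$$S(T)\ge\frac{\sqrt m}{C}\cdot\frac{cR^2}{\alpha N}.$$

The proof is in Appx. D.

## 5 Pure-DP Blind Averaging: System Design

There are $n$ users with datasets $D^{(1)},\dots,D^{(n)}$ of size $N$. The *blind average* of a learner $T$ is $\bar W=\frac1n\sum_iT(D^{(i)})$. Alg. 1 keeps the structure of DP-Helmet but gives the Gaussian noise of each class a random variance.

**Threat model.** As in DP-Helmet, at least $tn$ users are honest and the others may collude passively. We protect the records of honest users and treat summation as an ideal operation on real matrices.

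**Algorithm 1:** Client $i$, given a bound $S\ge S(T)$.

1. Train $W^{(i)}=T(D^{(i)})$.
2. For each class $k$, independently draw $\Gamma_k$ from the gamma distribution with shape $(d+1)/(2\lceil tn\rceil)$ and scale $2S^2/\varepsilon^2$.
3. Add $\mathcal N(0,\Gamma_kI_d)$ to column $k$ of $W^{(i)}$.
4. Submit the result, divided by $n$, to the secure summation.

### 5.1 Security and Utility

The *error* of a release $\hat W$ for a target $W$ is the supremum over all inputs of $\big(\mathbb E\|\hat W-W\|_F^2/(dK)\big)^{1/2}$.

**Theorem 6.** Alg. 1 is $\varepsilon$-DP. Its output $\hat W$ has error at most $\sqrt{(d+1)/t}\cdot S/(n\varepsilon)$ for the target $\bar W$. If $n\varepsilon\ge\sqrt2cS$, then for every record $(x,y)$,

$$\mathbb E\,\ell(\hat W;x,y)\le\ell(\bar W;x,y)+\frac{(d+1)c^2S^2}{t\,n^2\varepsilon^2}.$$

The proof is in Appx. E. With Thm. 3, or with Thm. 4 and $E^2\ge1+\ln N$, the extra loss is $O\big(d\kappa^2(1+\kappa)/(t(nN\varepsilon)^2)\big)$ for any number of classes.

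For example, take $K=50{,}000$ and $\kappa=100$. The Frobenius analysis gives $S\approx632s$, whereas Thm. 3 gives $S\le18.2s$.

## 6 Pure-DP Blind Averaging: Optimality

Call an even integer $m$ with $2\le m\le K/4$ *admissible* if $m=2$ or

$$25600\,m\ln^2K\le\kappa\ln\frac K{2m}.$$

**Theorem 7** (Cost of releasing the blind average). Let $m$ be admissible, $d\ge64\ln m$, $\varepsilon\le1$, and $N\ge N_0(d,K,\kappa)$. An $\varepsilon$-DP release of $\bar W=\frac1n\sum_iW^*(D^{(i)})$ has error at least

$$\frac{\sqrt{dm}}{4000}\cdot\frac{s}{n\varepsilon}$$

in each of the following cases:

- **(a)** The release is $\bar W+Z$, where the law of $Z$ does not depend on the data. The number $n$ is arbitrary.
- **(b)** The release is computed by any mechanism with access to all data, and $n\ge(Kd/\varepsilon)2^{md/2}$.

Appx. F contains the proof. For comparison, we record what a curator can do with the pooled data (proof in Appx. G).

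**Proposition 8** (Centralized baseline). If $nN\ge2\kappa/\varepsilon$, the minimizer on all $nN$ records has an $\varepsilon$-DP release with error at most $8\sqrt{d+1}\,s/(n\varepsilon)$.

**Corollary 9** (Separation). Fix $t$. Let $K\ge8$, $d\ge64\ln K$, $\varepsilon\le1$, and let $N$ and $n$ be sufficiently large. If $K\le\kappa/\ln^2(2+\kappa)$ or $K\ge\kappa^{1.1}$, the least error of any $\varepsilon$-DP release of $\bar W$ is

$$\Theta\big(\sqrt{dK_{\rm eff}}\ s/(n\varepsilon)\big).$$

Alg. 1 attains this order, which exceeds the least error for the pooled minimizer by a factor $\Omega(\sqrt{K_{\rm eff}})$. For the remaining $K$, these statements hold up to a factor $O(\ln(2+\kappa))$.

*Proof.* It remains to choose $m$. Take a sufficiently small constant multiple of

- $K$, in the first range;
- $\kappa/\ln K$, in the second range, where $\ln(K/\kappa)\ge(\ln K)/11$;
- $\kappa/\ln^2(2+\kappa)$, otherwise.

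Round down to an even integer, and use $m=2$ if the result is zero. This $m$ is admissible. It is $\Omega(K_{\rm eff})$ in the first two cases and $\Omega(K_{\rm eff}/\ln^2(2+\kappa))$ in the third. ∎

The pooled model has a single Hessian, and objective perturbation shapes the noise to it. A blind average has one Hessian per user, so its noise must cover many different levers at once.

## 7 Limitations & Discussion

**Lower bounds.** They use worst-case data anywhere in the ball, without a constant intercept coordinate. They take $N$ large, and their constants are not optimized. Thm. 7(b) needs exponentially many users. We do not know whether data-dependent local noise can beat Alg. 1 with polynomially many users. The logarithmic gap in Cor. 9 also remains open.

**Upper bounds.** The gain is substantial only when $K\gg\kappa$. Thm. 4 does not cover projection of the whole matrix onto a Frobenius ball, although it needs no projection at all. Finite-precision noise is not analyzed, and a computationally secure summation gives a computational guarantee.

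**Scope.** We measure the cost of privatizing $\bar W$. We do not bound the distance from $\bar W$ to the pooled minimizer, and we report no experiments.

## References

Anonymous. Distributed DP-Helmet: Differentially private non-interactive convex blind averaging. Manuscript.

J. Awan and A. Slavković. Structure and sensitivity in differential privacy: Comparing K-norm mechanisms. *JASA*, 2021.

K. Chaudhuri, C. Monteleoni, and A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.

S. Goryczka and L. Xiong. A comprehensive comparison of multiparty secure additions with differential privacy. *IEEE TDSC*, 2015.

J. Hamm, Y. Cao, and M. Belkin. Learning privately from multiparty data. *ICML*, 2016.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

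B. Jayaraman, L. Wang, D. Evans, and Q. Gu. Distributed learning without distress: Privacy-preserving empirical risk minimization. *NeurIPS*, 2018.

M. Kirschte, S. Meiser, S. Ardalan, and E. Mohammadi. Private blind model averaging – distributed, non-interactive, and convergent. arXiv:2211.02003.

M. Kyung, J. Gill, M. Ghosh, and G. Casella. Penalized regression, standard errors, and Bayesian lassos. *Bayesian Analysis*, 2010.

Y. Lei, Ü. Dogan, D.-X. Zhou, and M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Trans. Inf. Theory*, 2019.

J. Margaryan and N. Gupta. Ball differential privacy: How to mitigate data reconstruction with less noise. arXiv:2607.04209, 2026.

Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

M. Pathak, S. Rane, and B. Raj. Multiparty differential privacy via aggregation of locally trained classifiers. *NeurIPS*, 2010.

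L. van der Maaten and A. Hannun. The trade-offs of private prediction. arXiv:2007.05089, 2020.

X. Wu, F. Li, A. Kumar, K. Chaudhuri, S. Jha, and J. Naughton. Bolt-on differential privacy for scalable stochastic gradient descent-based analytics. *SIGMOD*, 2017.

## A Proof of Thm. 3: Upper Bounds

Replacing $x$ by $x/c$ and $W$ by $cW$ reduces to $c=1$, $\Lambda=1/\kappa$, and $s=\kappa/N$. We use this normalization in Appx. A–D and F.

For a finitely supported distribution $\mu$ on records, let $W_\mu$ be the regularized minimizer. It is characterized by

$$W_\mu=-\kappa\,\mathbb E_\mu\nabla\ell(W_\mu).\tag{1}$$

Hence its columns sum to zero and $\|W_\mu\|_{2,1}\le2\kappa$.

Let $H_\mu$ be the Hessian of the expected loss at $W_\mu$. For a matrix $V$, write $\bar v(x)=\sum_kp_k(x)\langle V_k,x\rangle$ and $r_k(x)=\langle V_k,x\rangle-\bar v(x)$. Then

$$(H_\mu V)_k=\mathbb E[p_kr_kx],\qquad\langle V,H_\mu V\rangle=\mathbb E\sum_kp_kr_k^2=\mathbb E\operatorname{Var}_{k\sim p(x)}\langle V_k,x\rangle.$$

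Put $\mathcal R_\mu=(I+\kappa H_\mu)^{-1}$.

**Lemma 10** (Influence of one record).

1. For neighbors $D,D'$, the matrix $(W^*(D')-W^*(D))/s$ is an average of matrices $\mathcal R_\mu g$, where each $g$ is a difference of two loss gradients.
2. For any $\mu$ and $g=x(e_k-e_l)^\top$ with $\|x\|\le1$, there are neighbors of size $N$ with $(W^*(D')-W^*(D))/s\to\mathcal R_\mu g$ as $N\to\infty$.

*Proof.* Interpolate linearly between the two empirical distributions. By (1) and the implicit function theorem, the minimizer has derivative $s\mathcal R_\mu g$, where $g$ is the gradient of the old record minus that of the new one. Integration gives the first claim.

For the second, take $N-1$ records in the support of $\mu$ whose frequencies converge to $\mu$. Change the last record from $(x,l)$ to $(x,k)$. The gradient difference is exactly $g$, and $\mathcal R$ is continuous in the weights. ∎

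It therefore suffices to bound $V=\mathcal R_\mu g$, where $\|g\|_{2,1}\le4$ and $\|g\|_F\le2\sqrt2$. Since $V+\kappa H_\mu V=g$, the columns of $V$ sum to zero, and

$$\|V\|_F\le2\sqrt2,\qquad\kappa\,\mathbb E\sum_kp_kr_k^2=\langle V,g\rangle-\|V\|_F^2\le\tfrac14\|g\|_F^2\le2.\tag{2}$$

By Cauchy–Schwarz, $\|V\|_{2,1}\le2\sqrt{2K}$ and

$$\|V\|_{2,1}\le4+\kappa\,\mathbb E\sum_kp_k|r_k|\le4+\sqrt{2\kappa}.$$

Now let $K\ge8\kappa$ and $h=\frac12\ln(K/\kappa)\ge1$. Call a class *heavy* if its column in $W_\mu$ has norm greater than $h$, and *light* otherwise. At most $2\kappa/h$ classes are heavy, so (2) gives

$$\sum_{\rm heavy}\|V_k\|\le4\sqrt{\kappa/h}.\tag{3}$$

We show that the light classes move almost in unison. Let $q(x)=1/\sum_k\exp\langle w_k,x\rangle$. The logits sum to zero, so $q\le1/K$ by Jensen's inequality. With $V_\circ=\kappa\,\mathbb E[q\bar vx]$, we have

$$V_k-V_\circ=g_k-\kappa\,\mathbb E[q\langle V_k,x\rangle x]-\kappa\,\mathbb E[(p_k-q)r_kx].\tag{4}$$

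For a light class, $z=\langle w_k,x\rangle$ satisfies $|z|\le h$. Convexity of $\cosh$ gives

$$\frac{(p_k-q)^2}{p_k}=2q(\cosh z-1)\le\frac{e^h\|w_k\|}K.$$

Over the light classes these terms sum to at most $2\kappa e^h/K=2e^{-h}\le2/h$. Sum the norms in (4) and apply Cauchy–Schwarz and (2) to the last term:

$$\sum_{\rm light}\|V_k-V_\circ\|\le4+\tfrac18\|V\|_{2,1}+2\sqrt{\kappa/h}.\tag{5}$$

Since $\sum_kV_k=0$, the number of light classes times $\|V_\circ\|$ is at most the sum of the left sides of (3) and (5). Thus $\|V\|_{2,1}$ is at most twice that sum:

$$\|V\|_{2,1}\le8+12\sqrt{\kappa/h}+\tfrac14\|V\|_{2,1}.$$

Rearranging proves the second bound of the theorem. Finally, $K<8\kappa$ implies $K_{\rm eff}=\Theta(K)$, so $S(W^*)=O(s\sqrt{K_{\rm eff}})$ in all cases. ∎

## B Proof of Thm. 3: Lower Bound

The next lemma lets us prescribe a minimizer and a block of its Hessian separately. Classes with a zero column are called *background* classes.

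**Lemma 11** (Realization). Let $\mathbb R^d=A\oplus B$ be an orthogonal decomposition, and let $W$ have columns in $A$ that sum to zero. Suppose that for some $\tau\in(0,1]$:

- $\|W\|_{2,1}\le\kappa\tau/8$;
- the background has total probability at least $1/4$ at each point $x_k=\tau w_k/\|w_k\|$ with $w_k\ne0$.

Let $0\le\omega\le1/2$, and let $\xi_j\in A$ and $\zeta_j\in B$ satisfy $\|\xi_j\|^2+\|\zeta_j\|^2\le1$ for $j=1,\dots,J$. Then there is a $\mu$ with $W_\mu=W$ such that $H_\mu$ preserves the space of matrices with columns in $B$. On that space,

$$\langle V,H_\mu V\rangle=\frac\omega J\sum_j\operatorname{Var}_{k\sim p(\xi_j)}\langle V_k,\zeta_j\rangle.$$

*Proof.* Let $\bar e$ be the uniform distribution on the background. Put mass $4\|w_k\|/(\kappa\tau)$ at $x_k$, with label distribution $p(x_k)+\frac14(e_k-\bar e)$. This vector is nonnegative because all background classes have equal probability. These points have total mass at most $1/2$. They contribute $\sum_kw_k(e_k-\bar e)^\top=W$ to the right side of (1).

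Put mass $\omega/(2J)$ at each point $\xi_j\pm\zeta_j$, with label distribution $p(\xi_j)$, and put the remaining mass at $0$. These points have zero mean gradient, so $W_\mu=W$. The two signs cancel the mixed blocks of the Hessian, and only the points $\xi_j\pm\zeta_j$ contribute to its $B$-block. ∎

**Choice of $m$.** Let $m_0=K_{\rm eff}-1$. Both cases of the minimum satisfy $m_0\ln(2K/m_0)\le3\kappa$ and $m_0\le\kappa/\ln2$. Let $m$ be the largest even integer not exceeding $m_0/1000$.

If $m=0$, concentrate $\mu$ at $x=0$. Then $\mathcal R_\mu=I$, and Lem. 10 gives $S(W^*)\ge(2-o(1))s$, which suffices. Otherwise $m=\Theta(K_{\rm eff})$, $m\le K/4$, and $h=\ln(2K/m)$ satisfies $64mh\le\kappa$.

**The model.** Take orthonormal vectors $a,b,u,v$, and let $A=\operatorname{span}(a,b)$. Choose two groups of $m/2$ leaves. Set $\sigma_k=\pm1$ on these groups and $\sigma_k=0$ elsewhere. Leaf $k$ has column $2h\sigma_ka$. A hub and an anti-hub have columns $\pm2(\ln K)b$. All other columns vanish.

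Take $\tau=1/2$. Since $mh\ge2\ln K$, we have $\|W\|_{2,1}\le4mh\le\kappa/16$. At each $x_k$, the softmax denominator is at most $2K$, and at least $K/2$ classes are background. So Lem. 11 applies with

$$\xi_\pm=\frac{\pm a+b}2,\qquad\zeta_\pm=\frac{\pm u+\theta v}2,\qquad\theta=\frac1{32\sqrt m},\qquad\omega=\frac{4m}\kappa.$$

**The response.** Let $\gamma^0=e_{\rm hub}-e_{\rm anti}$ and $g=v(\gamma^0)^\top$. The matrix $V=\mathcal R_\mu g$ has columns in $\operatorname{span}(u,v)$ and uniquely minimizes $\|V-g\|_F^2+\kappa\langle V,H_\mu V\rangle$ there.

This objective is invariant under permutations within each group. It is also invariant under swapping the groups while negating $u$. Hence $V_k=\lambda\sigma_ku+\gamma_kv$ for a scalar $\lambda$ and a vector $\gamma$ that is constant on the leaves. The objective becomes

$$m\lambda^2+\|\gamma-\gamma^0\|^2+m\operatorname{Var}(\lambda\sigma+\theta\gamma),$$

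where moments are taken under $p(\xi_+)$. Comparison with $V=g$ gives $\|\gamma-\gamma^0\|\le\sqrt m\,\theta=1/32$. Stationarity in $\lambda$ gives

$$\lambda(1+\operatorname{Var}\sigma)=-\theta\operatorname{Cov}(\sigma,\gamma).$$

At $\xi_+$, the hub and the positive group each have unnormalized weight $K$. The anti-hub and the negative group each have weight at most $K/64$, and the total weight is at most $3K$. Therefore $\mathbb E\sigma$ and $\mathbb E\gamma^0$ are both at least $21/64$.

The vectors $\sigma$ and $\gamma^0$ have disjoint supports, so $\operatorname{Cov}(\sigma,\gamma^0)\le-1/10$. It follows that $\operatorname{Cov}(\sigma,\gamma)\le-1/10+1/32\le-1/16$. Hence $\lambda\ge\theta/32$ and

$$\|V\|_{2,1}\ge m\lambda\ge\sqrt m/1024.$$

Lem. 10 completes the proof. ∎

## C Proof of Thm. 4

Let $\Delta_j$ be the difference of the two runs and $M=EN$. Put $a_j=1-\Lambda\eta_j\ge\eta_j/2$ and $P_j=\prod_{l=j+1}^Ma_l$. Since $1/\eta_{j+1}-\Lambda\le1/\eta_j$, the sequence $\eta_jP_j$ is nondecreasing. Thus $\eta_jP_j\le\eta_M\le s/E$. The map $\Pi$ is nonexpansive in both norms.

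Consider a step on a shared record, and let $\mathcal E_j$ be the quantity in Lem. 2. Then

$$\|\Delta_j\|_F^2\le a_j^2\|\Delta_{j-1}\|_F^2-2\eta_ja_j\mathcal E_j+\tfrac12\eta_j^2\mathcal E_j\le a_j^2\|\Delta_{j-1}\|_F^2-\eta_ja_j\mathcal E_j,$$

$$\|\Delta_j\|_{2,1}\le a_j\|\Delta_{j-1}\|_{2,1}+\eta_j\sqrt{\mathcal E_j}.$$

Set $\nu_j=P_j\sqrt{\eta_ja_j\mathcal E_j}$ at these steps and $\nu_j=0$ at the others. The quantity

$$\Big(P_j^2\|\Delta_j\|_F^2+\sum_{l\le j}\nu_l^2\Big)^{1/2}$$

does not increase at shared records. At the differing record, visited once per epoch, it increases by at most $\iota=2\sqrt2s/E$.

Let $B_i^2$ be the sum of $\nu_j^2$ over epoch $i$. We obtain $\sum_{i\le r}B_i^2\le r^2\iota^2$ for every $r$. Summation by parts and Cauchy–Schwarz give

$$\sum_{i\le E}\frac{B_i^2}i\le\iota^2\sum_{i\le E}\frac{2i-1}i\le2E\iota^2,\qquad\sum_{i\le E}\frac{B_i}{\sqrt i}\le\sqrt2E\iota.$$

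Each visit to the differing record adds at most $4s/E$ to $P_j\|\Delta_j\|_{2,1}$. Therefore

$$\|\Delta_M\|_{2,1}\le4s+\sum_j\sqrt{\eta_j/a_j}\ \nu_j.$$

We have $\nu_1=0$, and $\eta_j/a_j\le\kappa/(j-1)$ for $j\ge2$. These ratios sum to at most $\kappa(1+\ln N)$ in the first epoch and to at most $2\kappa/i$ in epoch $i\ge2$. Cauchy–Schwarz within each epoch now yields

$$\|\Delta_M\|_{2,1}\le4s+\sqrt\kappa\,\big(\iota\sqrt{1+\ln N}+2E\iota\big).\qquad∎$$

## D Proof of Thm. 5

Use the hub, the two groups, and the vectors $\xi_\pm,\zeta_\pm$ of Appx. B, now with $\theta=m^{-1/2}$. Let $\rho=R/2$. Choose absolute constants $C_1\ll C_2\ll C_3\ll C$, each sufficiently large in terms of the preceding ones. Then $\theta\rho\ge1$ and $\rho\ge C_2\ln K$.

**Two datasets.** Let $\pi_\pm$ put mass $1/2$ on the hub and spread the rest uniformly over group $\pm$. Let $\pi'_\pm$ be obtained by raising the hub's log-odds by $1$. The dataset $D_1$ has

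- mass $C_2\alpha$ at each of the four points $\xi_\pm$ and $\xi_\pm+\zeta_\pm$, with labels $\pi_\pm$;
- mass $C_1\alpha$ at each of the two points $\xi_\pm+v/\rho$, with labels $\pi'_\pm$;
- the remaining mass at $0$.

To obtain $D_2$, move mass $C_2\alpha/\rho$ from $0$ to $v$, with labels uniform on the leaves. Rounding to multiples of $1/N$ changes the label laws and the bounds below by $o(1)$.

Subtract from each objective the label entropies at the six points and the constant loss at $0$. What remains is a weighted sum of six KL divergences, plus the weighted loss at $v$ in the case of $D_2$. All terms are nonnegative.

**Two comparison models.** Let $W_2$ have leaf columns $2\ln(2C_3K/m)\sigma_ka$, hub column $2\ln(C_3K)b$, and all other columns zero. Obtain $W_1$ by adding $\rho v$ to the hub and $\theta\rho\sigma_ku$ to each leaf. Both models have norm at most $R$.

For $W_1$, all six divergences are at most $1/C_3$. For $W_2$, the first four are at most $1/C_3$, the other two are at most $1$, and the loss at $v$ is $\ln K$. By accuracy, the reduced objective of $T(D_1)$ is at most $2\alpha$, and that of $T(D_2)$ is at most $(2C_1+3)\alpha$.

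Thus all six divergences of $T(D_1)$, and the first four of $T(D_2)$, are as small as we wish. By Pinsker's and Markov's inequalities, at each such point 99% of the leaves in the relevant group have log-odds against the hub within $0.01$ of the target.

**Forced movement.** For a model, put $\psi_k=\langle w_{\rm hub}-w_k,v\rangle$ and $\phi_k=\sigma_k\langle w_k-w_{\rm hub},u\rangle$. Comparing $\xi_\pm+\zeta_\pm$ with $\xi_\pm$ shows that each of the two outputs has $|\phi_k-\theta\psi_k|\le0.04$ for 98% of each group.

For $T(D_1)$, the points $\xi_\pm+v/\rho$ also give $\psi_k\ge0.98\rho$, outside a further 1%. Hence $\phi_k\ge0.9\theta\rho$ for 97% of each group.

For $T(D_2)$, the loss at $(v,k)$ is at least $\max\{0,\psi_k\}$, and its mean over the leaves is at most $\rho(2C_1+3)/C_2$. By Markov's inequality, $\psi_k\le\rho/10$ for 99% of each group. Hence $\phi_k\le0.2\theta\rho$ for 97% of each group.

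We can therefore form at least $m/4$ disjoint pairs $(k,l)$, one leaf from each group, for which $\langle w_k-w_l,u\rangle=\phi_k+\phi_l$ changes by at least $\theta\rho$. So $\|T(D_1)-T(D_2)\|_{2,1}\ge\sqrt m\rho/4$. The datasets differ in at most $2C_2\alpha N/\rho$ records, and the triangle inequality proves the claim. ∎

## E Proof of Thm. 6

Let $b=S/\varepsilon$. One noise share has characteristic function $(1+b^2\|\xi\|^2)^{-(d+1)/(2\lceil tn\rceil)}$. A sum of $\lceil tn\rceil$ shares thus has characteristic function $(1+b^2\|\xi\|^2)^{-(d+1)/2}$, which is that of the density proportional to $e^{-\|z\|/b}$ on $\mathbb R^d$.

Fix $\lceil tn\rceil$ honest users and condition on all randomness except their noise. Their total noise matrix has density proportional to $\exp(-\|Z\|_{2,1}/b)$. Replacing one record shifts the sum of the models by at most $S$ in this norm. The output density therefore changes by at most $e^\varepsilon$.

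Now let $Z=\hat W-\bar W$. Its columns are independent and centered, with variance at most $(d+1)b^2/(tn^2)$ per coordinate. This proves the error bound. By Jensen's inequality,

$$\mathbb E\,\ell(\hat W;x,y)-\ell(\bar W;x,y)=\mathbb E\ln\sum_kp_k(x)e^{\langle Z_k,x\rangle}\le\ln\mathbb Ee^{\langle Z_1,x\rangle}\le-\frac{d+1}{2t}\ln\Big(1-\frac{b^2c^2}{n^2}\Big).$$

Finally, $-\ln(1-z)\le2z$ for $0\le z\le1/2$. ∎

## F Proof of Thm. 7

We first build a lever that moves each leaf in a prescribed direction. Decompose $\mathbb R^d=A_0\oplus\operatorname{span}(b,v)\oplus P$ orthogonally, with $b,v$ orthonormal and $\dim A_0=\lceil16\ln m\rceil$. Then $d'=\dim P\ge d/2\ge22$.

**Lemma 12** (Prescribed displacements). Let $m$ be admissible. There is a $\lambda\ge1/(4\sqrt m)$ with the following property. Let $U$ have exactly $m$ nonzero columns $u_k$, which are unit vectors in $P$ and sum to zero. For all large $N$, there are neighbors $D,D'$ such that the columnwise projection of $(W^*(D')-W^*(D))/s$ onto $P$ is within $K^{-6}$ of $\lambda U$ in Frobenius norm.

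*Proof.* For $m=2$, apply Lem. 10 with $\mu$ concentrated at $x=0$, $g=U$, and $\lambda=1$.

Otherwise, the leaves are the $m$ classes with $u_k\neq0$. Assign to them unit vectors $a_k\in A_0$ that sum to zero and have pairwise inner products at most $1/2$. By Hoeffding's inequality, $m/2$ random normalized sign vectors and their negatives do this with positive probability.

Let $h=20\ln K$. Give leaf $k$ the column $2ha_k$, give a hub and an anti-hub the columns $\pm2hb$, and set the other columns to zero. Take $\tau=\ln(K/(2m))/(2h)$. At points of norm $\tau$, the non-background classes have total weight at most $K$, while the background has weight at least $K/2$. Admissibility gives $\|W\|_{2,1}\le4hm\le\kappa\tau/8$. Apply Lem. 11 with

$$\xi_k=\frac{a_k+b}2,\qquad\zeta_k=\frac{u_k+\theta v}2,\qquad\theta=m^{-1/2},\qquad\omega=\frac{16m}\kappa.$$

At $\xi_k$, the hub and leaf $k$ have logit $h$, and all other logits are at most $h/2$. Hence $p(\xi_k)$ is within $K^{-9}$ of $\frac12(e_{\rm hub}+e_k)$ in $\ell_1$. With these two-point distributions in place of $p(\xi_k)$, the $B$-block of $\kappa H_\mu$ would be

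$$V\mapsto\sum_k\langle V,M_k\rangle M_k,\qquad M_k=(u_k+\theta v)(e_{\rm hub}-e_k)^\top.$$

Let $g=v(e_{\rm hub}-e_{\rm anti})^\top$. For every leaf $k$, we have $\langle g,M_k\rangle=\theta$ and $\sum_l\langle M_l,M_k\rangle=2+\theta^2$. The idealized response is therefore

$$V^0=g-\lambda\sum_kM_k,\qquad\lambda=\frac\theta{3+\theta^2}.$$

Since $\sum_ku_k=0$, its projection onto $P$ is exactly $\lambda U$.

For any vector $z$, $|\operatorname{Var}_pz-\operatorname{Var}_{p'}z|\le3\|p-p'\|_1\|z\|_\infty^2$. The true and idealized blocks thus differ by at most $24mK^{-9}\le6K^{-8}$ in operator norm. Both resolvents have norm at most $1$, so $\|\mathcal R_\mu g-V^0\|_F\le9K^{-8}<K^{-6}$. Lem. 10 finishes the proof. ∎

**A packing.** Choose $J=\lfloor K/(2m)\rfloor\ge K/(4m)$ disjoint blocks of $m$ classes, and pair the classes within each block. Let $Q=Jmd'/2$.

A string $z\in\{\pm1\}^Q$ assigns $d'$ signs to each pair. Give the first class of the pair the corresponding unit vector in $P$, and give the second its negative. For each block, Lem. 12 supplies neighboring datasets. Call the difference of their minimizers $\Delta_{j,z}$, and set

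$$q=\Big\lfloor\frac{md'}{32\varepsilon}\Big\rfloor\ge\frac{md}{128\varepsilon},\qquad F_z=\frac qn\sum_{j\le J}\Delta_{j,z}.$$

The shift $F_z$ consists of $qJ$ single-record shifts, and $qJ\varepsilon\le Q/16$.

By the Gilbert–Varshamov bound, there are at least $e^{Q/8}$ strings at pairwise Hamming distance at least $Q/4$. For any two of them,

$$\|F_z-F_{z'}\|_F\ge\frac{qs}n\big(\lambda\sqrt{Jm}-2JK^{-6}\big)\ge2\rho,\qquad\rho=\frac{qs\sqrt J}{10n}.$$

So the open balls of radius $\rho$ around these $F_z$ are disjoint.

Suppose that the expected squared Frobenius error is at most $\rho^2/2$ on every input. Then each release lies within distance less than $\rho$ of its target with probability at least $1/2$.

**Case (a).** By privacy, translating a set by any $\Delta_{j,z}/n$ changes its probability under $Z$ by at most a factor $e^\varepsilon$. Hence $Z$ lies in each of the balls with probability at least $e^{-Q/16}/2$.

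**Case (b).** For every block and each of its $2^{md'/2}$ sign patterns, give $q$ users the dataset $D$ from Lem. 12. The hypothesis on $n$ provides enough users, and the others hold arbitrary data. Call the resulting blind average $\bar W_0$.

For each $z$, changing $qJ$ records moves the blind average to $\bar W_0+F_z$. By group privacy, on the original input the release minus $\bar W_0$ lies in each of the balls with probability at least $e^{-Q/16}/2$.

In both cases the total probability is at least $e^{Q/16}/2>1$, a contradiction. The error is therefore at least

$$\frac\rho{\sqrt{2dK}}\ge\frac{\sqrt{dm}}{4000}\cdot\frac s{n\varepsilon}.\qquad∎$$

## G Proof of Prop. 8

Let $N'=nN$, and let $\mathcal J$ be the regularized objective on the pooled data. Draw $Z$ with density $\varphi(Z)\propto\exp(-\varepsilon\|Z\|_{2,1}/(8c))$, and release the minimizer of $\mathcal J(W)+\langle Z,W\rangle/N'$. Since $\nabla\mathcal J$ is a diffeomorphism, the output has density

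$$\varphi\big(-N'\nabla\mathcal J(W)\big)\,\det\big(N'\nabla^2\mathcal J(W)\big).$$

Replacing one record moves the argument of $\varphi$ by at most $4c$ in class-wise norm. This changes the first factor by at most $e^{\varepsilon/2}$.

The part of $N'\nabla^2\mathcal J$ shared by both datasets is at least $\Lambda N'I$. The Hessian of one record is positive semidefinite with trace at most $c^2$. So the determinant changes by at most $\exp(\kappa/N')\le e^{\varepsilon/2}$, which proves $\varepsilon$-DP.

By strong convexity, the release is within $\|Z\|_F/(\Lambda N')$ of the pooled minimizer. Each coordinate of $Z$ has variance $(d+1)(8c/\varepsilon)^2$, which gives the stated error. ∎
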